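# Sharp rank and iteration bounds for low-rank preconditioners of the high-contrast biharmonic plate equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a clamped plate with one polygonal island whose bending modulus is $m$ times that of its surroundings, discretized by HCT or Morley elements on uniformly refined meshes of size $h$. Aksoylu and Yeter precondition this problem with two subdomain solvers and a low-rank correction. We determine the limits of this design in terms of $\nu=m^{-1/3}h^{-1}$. For $3\le r\ll\nu$, the best condition number attainable with a coupling block of rank $r$ is of order $(\nu/r)^3$, even if the subdomain solvers are chosen freely. With exact solvers, exact arithmetic and the worst right-hand side, the best such correction needs order $\nu/r$ conjugate gradient iterations. The eigenvector correction needs order $\min\{\nu,(\nu/r)^{3/2}\}$, and the original preconditioner needs order $\nu$. More generally, any method that builds its iterates from the two exact solvers and $r$ stored vectors needs at least order $(\nu/r)^{3/5}$ steps to guarantee four digits in the energy norm. Hence no bounded rank gives mesh robustness at a fixed contrast. The iteration bounds rest on an estimate for the gaps between small eigenvalues, which we prove with Bloch waves along the interface. We also treat equations of order $2k$.

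## 1. INTRODUCTION

A preconditioner for a composite plate should tolerate both a large contrast $m$ and a small mesh size $h$. Aksoylu, Graham, Klie and Scheichl [2] introduced a preconditioner $B_{AGKS}$ for high-contrast diffusion, and Aksoylu and Yeter [3] carried it over to plates. It solves separately on the stiff island and on its complement, and couples the two solves through the three affine functions on the island. On a fixed mesh, [3] proves that
$$\kappa(B_{AGKS}K)=1+O(m^{-1/2}),$$
where $K$ is the stiffness matrix. Robustness in $h$ is inferred there from experiments.

We ask whether this estimate can be made uniform in $h$, if necessary with a larger rank, a better correction or a better outer iteration. The answer is governed by
$$\nu=m^{-1/3}h^{-1}.$$
We show that $\kappa(B_{AGKS}K)-1\asymp\nu^{3/2}+\nu^3$. Thus the exponent in [3] is sharp, and the preconditioner is robust precisely when $m\gtrsim h^{-3}$. When the three affine functions are replaced by $r$ vectors, $3\le r\le c\nu$, we obtain the following two-sided estimates.

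| Coupling vectors | Condition number | Conjugate gradient (CG) iterations |
|---|---|---|
| the affine functions [3] | $\nu^3$ | $\nu$ |
| $r$ leading eigenvectors | $(\nu/r)^3$ | $\min\{\nu,(\nu/r)^{3/2}\}$ |
| the best $r$ vectors | $(\nu/r)^3$ | $\nu/r$ |

The meshes are uniform refinements of an arbitrary coarse mesh that resolves the island. The last column refers to exact subdomain solvers, exact arithmetic, a fixed tolerance in the energy norm and the worst right-hand side. The main result is the lower bound
$$\text{rank}\times\text{iterations}\ \ge\ c\,m^{-1/3}h^{-1}.$$
It holds for every symmetric positive definite (SPD) low-rank modification of the block diagonal preconditioner. A second lower bound, of order $(\nu/r)^{3/5}$, also covers multiplicative, deflated, flexible and block iterations.

Lower bounds in domain decomposition usually concern the condition number. The closest is due to Brenner [7], who proved that the cubic growth of the condition number is sharp for two-level Schwarz methods with small overlap applied to fourth order problems. Eigenvector corrections of Schur complements were studied by Li, Xi and Saad [11], who computed the relevant spectrum for the Laplacian on a rectangle. Xia and Xin [15] analyzed scaled compression of the off-diagonal block, and Agullo, Darve, Giraud and Harness [1] identified the compression that minimizes the condition number. Our algebraic Lemma 3.1 is a version of their results. We add the size of the optimum in terms of $m$, $h$ and $r$.

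A large condition number does not imply slow convergence. For high-contrast problems the two can be far apart; see Soliman, Cumaru and Heinlein [14]. Upper bounds that exploit outlying eigenvalues are classical [4], and Beckermann and Kuijlaars [5] derived asymptotic ones from the eigenvalue distribution. For a lower bound, even the order of magnitude of every eigenvalue is insufficient, since the eigenvalues might form a few tight clusters. Our main task is to exclude this in a geometry that does not allow separation of variables. We know of no earlier iteration lower bound for these plate preconditioners.

In §2 we describe the problem and collect finite element estimates. Condition numbers are treated in §3. The gap estimate is proved in §4 and applied to iteration counts in §5. In §6 we pass to order $2k$, and in §7 we compare with the experiments of [3].

## 2. THE PLATE PROBLEM AND THE PRECONDITIONERS

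### 2.1. The linear system

Let $\Omega\subset\mathbb R^2$ be a polygon and $\Omega_H$ a connected Lipschitz polygon with $\overline\Omega_H\subset\Omega$. Put $\Omega_L=\Omega\setminus\overline\Omega_H$ and $\Gamma=\partial\Omega_H$. Fix a triangulation $\mathcal T_1$ that resolves $\Gamma$. For $h=2^{-l}$, let $\mathcal T_h$ be obtained by $l$ uniform subdivisions of each triangle into four.

Let $V$ be the clamped Hsieh–Clough–Tocher (HCT) or Morley space on $\mathcal T_h$. The degrees of freedom (DOF) are the vertex values, the normal derivatives at edge midpoints and, for HCT, the vertex gradients. With a Poisson ratio $0\le\sigma_P<1$ and the Hessian $\nabla^2$, set
$$a_T(u,v)=\int_T\sigma_P\,\Delta u\,\Delta v+(1-\sigma_P)\,\nabla^2u:\nabla^2v .$$
Let $a_H$ and $a_L$ be the sums of $a_T$ over the elements of $\Omega_H$ and $\Omega_L$, and let $a=ma_H+a_L$ with $m\ge1$. We write $a(v)=a(v,v)$, and likewise for other forms.

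The DOF located in $\overline\Omega_H$ span $V_H$, and the others span $V_L$. We write $v=v_H+v_L$ accordingly. The linear system is $Kx=f$, where
$$K=\begin{bmatrix}K_{HH}&K_{HL}\\K_{LH}&K_{LL}\end{bmatrix},\qquad D=\begin{bmatrix}K_{HH}&0\\0&K_{LL}\end{bmatrix},\qquad A=D^{-1}K .$$
The energy norm is $\|v\|_K=a(v)^{1/2}$.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $\mathcal T_1$, $\Omega_H$, the element and the form. We assume that $h$ is smaller than such a constant. We use the notation
$$k=2,\qquad\beta=2k-1=3,\qquad r_0=\dim\mathbb P_{k-1}=3,\qquad\nu=m^{-1/\beta}h^{-1},$$
where $\mathbb P_j$ denotes the polynomials of degree at most $j$. Keeping the letters allows the same proofs to serve in §6.

### 2.2. Low-rank preconditioners

Let $Z$ have $r$ independent columns in $V_H$. Put $K_Z^\dagger=Z(Z^tK_{HH}Z)^{-1}Z^t$ and $S_Z=K_{LL}-K_{LH}K_Z^\dagger K_{HL}$, and define
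$$B_Z=\begin{bmatrix}I&-K_Z^\dagger K_{HL}\\0&I\end{bmatrix}\begin{bmatrix}K_{HH}^{-1}&0\\0&S_Z^{-1}\end{bmatrix}\begin{bmatrix}I&0\\-K_{LH}K_Z^\dagger&I\end{bmatrix}.\tag{2.1}$$
The preconditioner $B_{AGKS}$ of [3] is the case $Z=e_H$, a basis of $\mathbb P_{k-1}$ on the island. Multiplying out gives
$$B_Z^{-1}=\begin{bmatrix}K_{HH}&K_{HH}K_Z^\dagger K_{HL}\\K_{LH}K_Z^\dagger K_{HH}&K_{LL}\end{bmatrix}.\tag{2.2}$$
Hence $B_Z$ belongs to both of the classes
$$\mathcal L_r=\{B\text{ SPD}:\operatorname{rank}B_{LH}\le r\},\qquad\mathcal B_r=\{B\text{ SPD}:\operatorname{rank}(B-D^{-1})\le2r\}.$$
It remains in $\mathcal L_r$ if the two middle blocks in (2.1) are replaced by arbitrary SPD matrices, such as symmetric multigrid cycles.

### 2.3. Finite element estimates

Sobolev norms are taken elementwise, and $\Pi$ denotes nodal interpolation. Scaling gives
$$|\Pi\varphi|_{k,T}\le Ch\xi^k\qquad\text{if }\xi h\le1\text{ and }|\nabla^j\varphi|\le C_j\xi^j\text{ for all }j.\tag{2.3}$$

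A *patch* is an edge-connected union of a bounded number of elements. The DOF on a closed edge determine a member of $\mathbb P_{k-1}$. So a function with zero energy on a patch $P$ is a single polynomial there. Up to translation and dilation there are finitely many patches. Therefore, for any element $T\subset P$,
$$\min_{p\in\mathbb P_{k-1}}\|v-p\|_{0,P}\le Ch^k|v|_{k,P},\qquad\|v\|_{0,P}\le C\big(\|v\|_{0,T}+h^k|v|_{k,P}\big).\tag{2.4}$$

Choose an edge of $\mathcal T_1$ on $\Gamma$. Take coordinates in which it has unit length, lies on the $x_1$-axis and is centered at the origin, with $\Omega_H$ below it. Fix a square $U=(-\ell,\ell)^2$ whose closure lies in the interior of the union of the two adjacent coarse triangles. Fix also a real $\psi\in C_c^\infty((-1,1)^2)$ that equals $1$ on $[-\frac12,\frac12]^2$.

The form $R(v)=a_L(v_H)$ is the energy spent in cutting $v$ off within one layer of elements outside the island. Let $\Sigma_H$ be the union of the elements of $\Omega_H$ that touch $\Gamma$. Then
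$$c\,h^{1-\beta}\sum_{\text{vertices }z\in\Gamma\cap U}|v(z)|^2\ \le\ R(v)\ \le\ Ch^{-2k}\|v\|_{0,\Sigma_H}^2 .\tag{2.5}$$
The upper bound follows by scaling, since $R(v)$ depends only on the DOF on $\Gamma$. For the lower bound, apply (2.4) to $v_H$ on a patch in $\Omega_L$ that joins $z$ to an element not touching $\Gamma$. On that element $v_H$ vanishes.

**Lemma 2.1.** *Let $G$ be a triangle of $\mathcal T_\rho$ with $\rho\ge h$, or let $G=\Omega_H$ and $\rho=1$. Let $\Sigma_G$ be the union of the elements of $\mathcal T_h$ in $G$ that touch $\partial G$. Then, for $v\in V$,*
$$h^{-2k}\|v\|_{0,\Sigma_G}^2\le C(\rho/h)^\beta\big(\rho^{-2k}\|v\|_{0,G}^2+|v|_{k,G}^2\big).$$
*The first term on the right may be omitted if $v$ is orthogonal to $\mathbb P_{k-1}$ in $L^2(G)$.*

**Proof.** For $v\in H^k(G)$, the trace inequality on a boundary strip gives
$$\|v\|_{0,\Sigma_G}^2\le Ch\big(\rho^{-1}\|v\|_{0,G}^2+\rho|v|_{1,G}^2\big).$$
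Also $\rho|v|_{1,G}\le C(\|v\|_{0,G}+\rho^k|v|_{k,G})$. This proves the first assertion, and the Bramble–Hilbert lemma gives the second.

For a Morley function we use enrichment, as in [6]. Let $\hat v$ be the HCT function on $G$ with the same Morley DOF and with vertex gradients averaged over the adjacent elements of $G$. The construction is local and reproduces $\mathbb P_1$. By (2.4),
$$\|v-\hat v\|_{0,G}+h^2|\hat v|_{2,G}\le Ch^2|v|_{2,G}.$$
Since $h\le\rho$, the strip estimate and the Bramble–Hilbert estimate both pass from $\hat v$ to $v$. ∎

We also need to multiply by a smooth function $\chi$. For HCT put $\chi\circ v=\Pi(\chi v)$. For Morley use the same definition, except that in the midpoint DOF $\chi\,\partial_nv+v\,\partial_n\chi$ the value of $v$ is replaced by the mean of its values at the ends of the edge. This product is bilinear and local. It satisfies $1\circ v=v$, and $\chi\circ p=\Pi(\chi p)$ for $p\in\mathbb P_{k-2}$.

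**Lemma 2.2.** *Let $\chi\in C_c^\infty(\mathbb R^2)$ be fixed, and let $\chi_T$ be its value at a point of $T$. Then*
$$\|\chi\circ v-\chi_Tv\|_{0,T}\le Ch\|v\|_{0,T},\qquad|\chi\circ v-\chi_Tv|_{k,T}\le C\|v\|_{k-1,T}.$$

**Proof.** The function to be estimated is $\varphi\circ v$, where $\varphi=\chi-\chi_T$ satisfies $h^j|\nabla^j\varphi|\le C_jh$ on $T$ for all $j\ge0$. Leibniz' rule for the scaled DOF gives the first bound.

For the second, let $p$ be the $L^2(T)$-projection of $v$ onto $\mathbb P_{k-2}$. The first bound and an inverse inequality give
$$|\varphi\circ(v-p)|_{k,T}\le Ch^{1-k}\|v-p\|_{0,T}\le C|v|_{k-1,T}.$$
Each derivative of $\varphi p$ is bounded on $T$ by $Ch^{-1}\|v\|_{k-1,T}$. So (2.3) with $\xi=1$ gives $|\varphi\circ p|_{k,T}\le C\|v\|_{k-1,T}$. ∎

## 3. LOW-RANK PERTURBATIONS AND THE CONDITION NUMBER

Define
$$X=K_{LL}^{-1/2}K_{LH}K_{HH}^{-1/2},\qquad W=(I-X^tX)^{-1}-I .$$
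Let $\omega_1\ge\omega_2\ge\dots\ge0$ be the eigenvalues of $W$, continued by zeros. The singular values of $X$ are $\gamma_j=\gamma(\omega_j)$, where $\gamma(\omega)=\sqrt{\omega/(1+\omega)}$. We record that
$$\frac1{2(1+\omega)}\le1-\gamma(\omega)\le\frac1{1+\omega},\qquad\Phi(\omega):=\frac{1+\gamma(\omega)}{1-\gamma(\omega)}=1+2\omega+2\sqrt{\omega+\omega^2}.\tag{3.1}$$
Put $W_Z=Q^tWQ$, where the columns of $Q$ are an orthonormal basis of the orthogonal complement of the range of $K_{HH}^{1/2}Z$. We write $Z_{\rm eig}$ for a choice in which the columns of $K_{HH}^{1/2}Z$ are $r$ leading eigenvectors of $W$.

**Lemma 3.1** (cf. [1, 15]).

*(i) The eigenvalues of $B_ZK$ other than $1$ are $1\pm\gamma(\omega)$, where $\omega$ runs through the positive eigenvalues of $W_Z$. Those of $A$ are $1\pm\gamma_j$ with $\gamma_j>0$.*

*(ii) The minimum of $\kappa(BK)$ over $\mathcal L_r$ is $\Phi(\omega_{r+1})$, and $B_{Z_{\rm eig}}$ attains it.*

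**Proof.** Scale by $D^{1/2}$, so that $K$ has identity diagonal blocks and lower block $X$. The assertion about $A$ follows from the singular value decomposition of $X$. Note that $I+W$ is the leading block of $K^{-1}$.

By (2.2), $B_Z^{-1}$ is the block diagonal part of $K$ for the splitting into the range of $Q$ and its orthogonal complement in the whole space. For this splitting the leading block of $K$ is $I$, and that of $K^{-1}$ is $I+W_Z$. The same argument therefore proves (i). In particular, $\kappa(B_{Z_{\rm eig}}K)=\Phi(\omega_{r+1})$.

Now let $B\in\mathcal L_r$. We may assume $\gamma_{r+1}>0$. Let $x_j,y_j$ be the right and left singular vectors of $X$. Choose a nonzero $x=\sum_{j\le r+1}c_jx_j$ with $B_{LH}x=0$, and put $z_\pm=(x,\pm\sum c_jy_j)$. Then
$$z_+^tBz_+=z_-^tBz_-,\qquad z_\pm^tK^{-1}z_\pm=2\sum_j\frac{c_j^2}{1\pm\gamma_j}.$$
The Rayleigh quotients $z^tBz/z^tK^{-1}z$ at these two vectors differ by a factor of at least $\Phi(\omega_{r+1})$. ∎

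**Lemma 3.2.** *We have $\|W_{e_H}\|_2\le C\nu^\beta$, and*
$$\omega_j\le C(\nu/j)^\beta\quad(j>r_0),\qquad\omega_j\ge c(\nu/j)^\beta\quad(1\le j\le c/h).$$

**Proof.** Let $\hat S(x)=\min_{y\in V_L}a(x+y)$ for $x\in V_H$, so that $\hat S(x)\ge ma_H(x)$. In scaled coordinates this is the form of $I-X^tX$. Hence the $\omega_j$ are the min-max values of
$$\mathcal Q(x)=\frac1{\hat S(x)}\max_{0\ne y\in V_L}\frac{a_L(x,y)^2}{a_L(y)}\ \le\ \frac{R(x)}{m\,a_H(x)}.\tag{3.2}$$

We start with $W_{e_H}$. The matrix $(I+W_{e_H})^{-1}$ is a Schur complement of $I-X^tX$. It represents the form $\min_{p\in\mathbb P_{k-1}}\hat S(x+p)$ on the vectors $x$ that are $K_{HH}$-orthogonal to $\mathbb P_{k-1}$. This form is at least $ma_H(x)$. For the same $x$, (2.5) and Lemma 2.1 with $G=\Omega_H$ give
$$x^tK_{HH}x=ma_H(x)+\min_{p\in\mathbb P_{k-1}}R(x+p)\le(1+C\nu^\beta)\,ma_H(x).$$
Thus $\|W_{e_H}\|_2\le C\nu^\beta$. By Cauchy interlacing, $\omega_{r_0+1}\le C\nu^\beta$.

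Next let $\rho\in[h,1]$ be a power of two. Require $x$ to be orthogonal to $\mathbb P_{k-1}$ on each triangle of $\mathcal T_\rho$ in $\Omega_H$ that touches $\Gamma$. These are at most $C_1/\rho$ conditions. Under them, (2.5) and Lemma 2.1 give $R(x)\le C(\rho/h)^\beta a_H(x)$. By (3.2),
$$\omega_j\le C(\rho\nu)^\beta\qquad\text{for }j>C_1/\rho .$$
Enlarge $C_1$ so that $\operatorname{rank}K_{LH}\le C_1/h$. Then $\omega_j=0$ for $j>C_1/h$. For $C_1<j\le C_1/h$, take the smallest admissible $\rho$. For $r_0<j\le C_1$, use the bound on $\omega_{r_0+1}$. This proves the upper bound.

For the lower bound, put $\rho=\ell/(4j)$ and $z_i=(4i\rho,0)$ for $0\le i<j$. If $j\le c/h$ with $c$ small, then $\rho/h$ is as large as we wish. Consider
$$u=\sum_ic_i\,\Pi\psi\big((\cdot-z_i)/\rho\big),\qquad\sum_ic_i^2=1 .$$
The summands have disjoint supports. By (2.3) and (2.5),
$$a_H(u)+a_L(u)\le C\rho^{1-\beta},\qquad R(u)\ge c\rho h^{-\beta}.$$
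In particular $a_L(u)\le R(u)/4$. Since $u_L=u-u_H$, it follows that
$$|a_L(u_H,u_L)|\ge\tfrac12R(u),\qquad a_L(u_L)\le\tfrac94R(u).$$
Taking $y=u_L$ in both the maximum and the minimum in (3.2), we obtain
$$\mathcal Q(u_H)\ge\frac{R(u)}{9a(u)}\ge c(\rho\nu)^\beta .$$
The vectors $u_H$ span a space of dimension $j$, so $\omega_j\ge c(\nu/j)^\beta$. ∎

**Theorem 3.1.** *For all $m\ge1$ and $r_0\le r\le c/h$,*
$$\kappa(B_{AGKS}K)-1\asymp\nu^{\beta/2}+\nu^\beta,\qquad\min_{B\in\mathcal L_r}\kappa(BK)-1\asymp(\nu/r)^{\beta/2}+(\nu/r)^\beta .$$

**Proof.** By (3.1), $\Phi(\omega)-1\asymp\sqrt\omega+\omega$. Combine Lemmas 3.1 and 3.2, using $B_{AGKS}\in\mathcal L_{r_0}$. ∎

In particular, no SPD choice of multigrid cycles in (2.1) gives the method of [3] a bounded condition number as $h\to0$ at fixed $m$.

## 4. MAIN SPECTRAL GAP RESULT

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$. We show that, up to a fixed threshold, the numbers $\lambda_j^{1/\beta}$ leave no gap longer than $C/\nu$. We first solve the eigenvalue problem for an infinite straight interface and then cut the solution off.

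The form of $D$ is $d=a+g$, where $g$ is the sum of the element forms
$$g_T(u,v)=-a_T(u_H,v_L)-a_T(u_L,v_H).$$
These vanish unless $T$ lies in $\Omega_L$ and touches $\Gamma$. By scaling,
$$|g_T(u,v)|\le Ch^{-2k}\|u\|_{0,T}\|v\|_{0,T}.\tag{4.1}$$
In this section functions are complex-valued and forms are Hermitian.

### 4.1. Bloch waves along the interface

On each side of the $x_1$-axis, the mesh in $U$ is part of a lattice triangulation. Extend the two lattices to the two half-planes. Put $\alpha_T=m$ below the axis and $\alpha_T=1$ above it, and define all forms on this infinite mesh as before. They are invariant under the shift $\tau v(x)=v(x_1+h,x_2)$. The mesh consists of horizontal rows, each of which is edge-connected and has constant $\alpha_T$.

For $0<\theta\le1$, put $\xi=\theta/h$ and
$$[v]_T^2=\alpha_T\sum_{i=0}^k\xi^{2(k-i)}|v|_{i,T}^2 .$$
We need two estimates. First, for a suitable patch $P_T$ in the row of $T$,
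$$|(1-\tau^{\pm1})^{k-i}v|_{i,T}\le Ch^{k-i}|v|_{k,P_T},\qquad0\le i\le k.\tag{4.2}$$
This follows from (2.4) and an inverse inequality, because the left side vanishes on $\mathbb P_{k-1}$.

Second, if $\Sigma$ is a finite union of elements of the first row above the axis, then
$$h^{-2k}\|v\|_{0,\Sigma}^2\le C\big(1+(\nu/\xi)^\beta\big)\sum_{\operatorname{dist}(T,\Sigma)\le C/\xi}[v]_T^2 .\tag{4.3}$$
To see this, use the second inequality in (2.4) to pass to the first row below the axis. Then apply Lemma 2.1, which is scale invariant, on lattice triangles of size $\rho\in[1/\xi,2/\xi)$ with $\rho/h$ a power of two. These triangles carry the weight $m$, and $(\rho/h)^\beta/m\asymp(\nu/\xi)^\beta$.

Let $\mathcal C$ be a connected column of lattice parallelograms, one from each row. Its horizontal translates tile the plane. Let $V_\theta$ be the space of finite element functions with $\tau u=e^{\mathrm i\theta}u$ and $\|u\|_{0,\mathcal C}<\infty$. A superscript $\#$ on a form means $h^{-1}$ times its sum over $\mathcal C$, that is, its value per unit length of interface. Similarly, $[u]_\#^2=h^{-1}\sum_{T\subset\mathcal C}[u]_T^2$.

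**Lemma 4.1.** *There is a constant $t_0\in(0,1)$ with the following property. For each $t\in(0,t_0]$ there are $\theta\in(0,1]$ and $u\in V_\theta$ such that, with $\Lambda=t^{-\beta}$,*
$$\xi\asymp\nu t,\qquad[u]_\#\le C,\qquad R^\#(u)\ge\Lambda/6,$$
*and $d(u,v)=\Lambda a(u,v)$ for every compactly supported finite element function $v$.*

**Proof.** On $V_\theta$ the operator $1-\tau$ is multiplication by a number of modulus $\asymp\theta$. So (4.2), summed row by row, gives
$$[u]_\#^2\le Ca^\#(u),\qquad u\in V_\theta.\tag{4.4}$$
Let $\Lambda(\theta)=\sup_{V_\theta}d^\#/a^\#$. We claim that
$$c(\nu/\xi)^\beta\le\Lambda(\theta)\le C_2\big(1+(\nu/\xi)^\beta\big).\tag{4.5}$$
For the upper bound, apply (4.3) on a long stretch of the interface, divide by its length, and use (4.1) and (4.4). For the lower bound, take $u=\Pi\big(e^{\mathrm i\xi x_1}\psi(0,\xi x_2)\big)$. It is supported in $O(1/\theta)$ rows, so (2.3) gives $a^\#(u)\le Cm\xi^\beta$. It has modulus $1$ at the vertices on the axis, so the proof of (2.5) gives $d^\#(u)\ge R^\#(u)\ge ch^{-\beta}$. This proves (4.5).

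Identify $V_\theta$ with $\ell^2$ by listing one DOF in $\overline{\mathcal C}$ from each orbit of $\tau$. Then $a^\#$ and $g^\#$ are represented by bounded banded operators $\mathbf A_\theta$ and $\mathbf G_\theta$. Their entries are trigonometric polynomials in $\theta$ of bounded degree, with coefficients bounded over all rows. Hence both operators are norm continuous in $\theta$. By (4.4), $\mathbf A_\theta$ is positive and boundedly invertible, and $\mathbf G_\theta$ has finite rank. Consequently
$$\Lambda(\theta)-1=\max\sigma\big(\mathbf A_\theta^{-1/2}\mathbf G_\theta\mathbf A_\theta^{-1/2}\big)$$
is continuous on $(0,1]$, and it is an eigenvalue whenever it is positive.

Since $(\nu/\xi)^\beta=m^{-1}\theta^{-\beta}$, (4.5) gives $\Lambda(1)\le2C_2$ and $\Lambda(\theta)\to\infty$ as $\theta\to0$. Define $t_0$ by $t_0^{-\beta}=\max\{2C_2,4\}$. For $t\le t_0$, the intermediate value theorem gives a $\theta$ with $\Lambda(\theta)=\Lambda$. By (4.5), $\nu/\xi\ge1$, and therefore $\xi\asymp\nu t$.

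Let $u$ be a corresponding eigenfunction with $a^\#(u)=1$. For compactly supported $v$, testing with $\sum_{n\in\mathbb Z}e^{-\mathrm in\theta}\tau^nv\in V_\theta$ yields $d(u,v)=\Lambda a(u,v)$. The bound on $[u]_\#$ is (4.4). Finally, $a_L^\#(u_L)\le2a_L^\#(u)+2R^\#(u)$ implies
$$\Lambda=d^\#(u)\le2+3R^\#(u).$$
As $\Lambda\ge4$, this gives $R^\#(u)\ge\Lambda/6$. ∎

### 4.2. Localization

**Theorem 4.1.** *There is a constant $C_0$ such that, for every integer $s\ge1$, every subinterval of $[0,t_0]$ of length at least $C_0s/\nu$ contains at least $s$ of the numbers $\lambda_j^{1/\beta}$.*

**Proof.** It suffices to treat $s=1$ and an open interval of length $C_0/\nu$. Let $t$ be its midpoint, and take $u,\theta,\xi,\Lambda$ from Lemma 4.1. Since $\xi\asymp\nu t\ge C_0/2$, we can make $\xi$ as large as we wish by the choice of $C_0$. The constants below do not depend on $C_0$. Note that $h\le1/\xi$ and $1+(\nu/\xi)^\beta\le C\Lambda$.

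Put $q=\lceil1/\theta\rceil$, so that $qh\le2/\xi$ and $|1-e^{\mathrm iq\theta}|\ge2\sin\frac12$. With $\chi(x)=\psi(2x/\ell)$, define
$$w=(1-\tau^q)^k(\chi\circ u).$$
For large $\xi$, the function $w$ is supported in $U$ and thus belongs to $V$. The difference operator will be moved onto the test function, where it suppresses the slowly varying part.

*Step 1: the residual.* Put $F=d-\Lambda a=g-(\Lambda-1)a$. We show that
$$|F(w,v)|\le C\Lambda\xi^{-1}\|v\|_K\qquad\text{for all }v\in V.\tag{4.6}$$
Transfer $v$ to the infinite mesh by keeping its DOF in $\overline U$ and setting the others to zero. This does not change $F(w,v)$. Put $\tilde v=(1-\tau^{-q})^kv$, and let $[\cdot]_*^2$ be the sum of $[\cdot]_T^2$ over the elements in $\frac34U$. For $0\le i\le k$ we have
$$(1-\tau^{-q})^k=(1-\tau^{-q})^i\,(1+\tau^{-1}+\dots+\tau^{1-q})^{k-i}\,(1-\tau^{-1})^{k-i}.$$
The shifts preserve rows and move points by $O(1/\xi)$. So (4.2) and $qh\le2/\xi$ give the first of the bounds
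$$[\tilde v]_*\le C\|v\|_K,\qquad[u]_*\le C.\tag{4.7}$$
The second follows from $[u]_\#\le C$.

By shift invariance, $F(w,v)=F(\chi\circ u,\tilde v)$. By Lemma 4.1, $F(u,\chi\circ\tilde v)=0$. Subtracting, and writing $F_T$ for the element contributions, we get
$$F(w,v)=\sum_T\Big\{F_T(\chi\circ u-\chi_Tu,\ \tilde v)-F_T(u,\ \chi\circ\tilde v-\chi_T\tilde v)\Big\}.$$
Only elements that meet $\frac12U$ contribute. By Lemma 2.2, the terms coming from $(\Lambda-1)a$ total at most
$$C\Lambda\sum_T\alpha_T\big(\|u\|_{k-1,T}|\tilde v|_{k,T}+|u|_{k,T}\|\tilde v\|_{k-1,T}\big)\le C\Lambda\xi^{-1}[u]_*[\tilde v]_* .$$
Let $\Sigma$ consist of the contributing elements in the first row above the axis. By (4.1), Lemma 2.2 and (4.3), the terms coming from $g$ total at most
$$Ch\cdot h^{-2k}\|u\|_{0,\Sigma}\|\tilde v\|_{0,\Sigma}\le Ch\Lambda[u]_*[\tilde v]_* .$$
Now (4.6) follows from (4.7) and $h\le1/\xi$.

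*Step 2: the norm of $w$.* On $\frac18U$ we have $w=(1-e^{\mathrm iq\theta})^ku$. This square contains at least $c/h$ periods of the first row. Hence
$$d(w)\ge R(w)\ge cR^\#(u)\ge c\Lambda .$$
Taking $v=w$ in (4.6) gives $c\le\|w\|_K^2+C\xi^{-1}\|w\|_K$. So $\|w\|_K$ is bounded below by a positive constant.

*Step 3: the eigenvalue.* The operator $A^{-1}=K^{-1}D$ is self-adjoint in the energy inner product. The first two steps show that
$$\|(A^{-1}-\Lambda)w\|_K\le C\Lambda\xi^{-1}\|w\|_K .$$
Therefore $|\lambda_j^{-1}-\Lambda|\le C\Lambda/\xi$ for some $j$. For large $\xi$ this implies
$$|\lambda_j^{1/\beta}-t|\le Ct/\xi\le C_3/\nu .$$
It remains to choose $C_0>2C_3$. ∎

## 5. ITERATION COUNTS

Let $E_n(B)$ be the largest relative energy error, over all right-hand sides, after $n$ steps of CG with preconditioner $B$ in exact arithmetic. By a theorem of Greenbaum [10],
$$E_n(B)=\min_{\deg p\le n,\ p(0)=1}\ \max_{\lambda\in\sigma(BK)}|p(\lambda)|.\tag{5.1}$$
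Put $N_\varepsilon(B)=\min\{n:E_n(B)\le\varepsilon\}$. The Chebyshev bound gives $N_\varepsilon(B)\le C\kappa(BK)^{1/2}\log(2/\varepsilon)$.

### 5.1. Two polynomial estimates

Call a finite set $\mathcal S\subset[0,\infty)$ *$\delta$-dense* if every point of $[0,1]$ is within $\delta$ of $\sqrt\lambda$ for some $\lambda\in\mathcal S$. The next lemma is an elementary relative of Rakhmanov's interior bounds for equally spaced nodes [13]. Its proof borrows the localization of incomplete polynomials [12].

**Lemma 5.1.** *Let $\mathcal S$ be $\delta$-dense and $n\ge1$. Every real polynomial $p$ of degree at most $n$ with $p(0)=1$ satisfies $\max_{\mathcal S}|p|\ge1-(200n\delta)^2$.*

**Proof.** We may assume $200n\delta\le1$. The function $y(\phi)=p(\sin^2\phi)\cos^{2n}\phi$ is a trigonometric polynomial of degree at most $4n$. Its maximum modulus $y_*\ge1$ is attained at some $\phi_*\in[0,\pi/2]$. It has a zero of order at least $2n$ at $\pi/2$. Taylor's formula and Bernstein's inequality give
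$$y_*\le y_*\frac{\big(4n(\pi/2-\phi_*)\big)^{2n}}{(2n)!}\le y_*\big(2e(\pi/2-\phi_*)\big)^{2n}.$$
Hence $\sin\phi_*\le\cos(1/(2e))<0.985$.

Since $\delta\le0.005$ and $\arcsin$ is $8$-Lipschitz on $[0,0.99]$, there is $\lambda=\sin^2\phi\in\mathcal S$ with $|\phi-\phi_*|\le8\delta$. Using $y'(\phi_*)=0$ and Bernstein's inequality again, we find
$$|p(\lambda)|\ge|y(\phi)|\ge y_*\big(1-\tfrac12(4n)^2(8\delta)^2\big)\ge1-512n^2\delta^2.\qquad∎$$

For upper bounds we annihilate the outlying eigenvalues, as in [4].

**Lemma 5.2.** *Suppose the distinct positive eigenvalues $\omega_1'>\omega_2'>\cdots$ of $W_Z$ satisfy $\omega_j'\le(M/j)^\beta$ for an integer $M\ge1$. Then $N_\varepsilon(B_Z)\le C(M+\log(1/\varepsilon))$.*

**Proof.** By (3.1), $\mu_j=1-\gamma(\omega_j')\ge\frac14\min\{1,(j/M)^\beta\}$. Take
$$p(\lambda)=(1-\lambda/2)^n\prod_{j\le M}(1-\lambda/\mu_j),$$
omitting the factors for which $\omega_j'$ does not exist. By Lemma 3.1, the eigenvalues of $B_ZK$ that are not roots of $p$ lie in $[\frac14,2]$. On this interval
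$$|p|\le(7/8)^n\prod_{j\le M}8(M/j)^\beta\le(7/8)^n(8e^\beta)^M.\qquad∎$$

### 5.2. Conjugate gradients

**Theorem 5.1.**

*(i) For all $m\ge1$, $r\ge1$, $n\ge1$ and $B\in\mathcal B_r$,*
$$E_n(B)\ge1-C(nr/\nu)^2 .$$

*(ii) Fix $\varepsilon\in(0,1)$ and let $r_0\le r\le c\nu$. With implied constants that also depend on $\varepsilon$,*
$$N_\varepsilon(B_{AGKS})\asymp\nu,\qquad N_\varepsilon(B_{Z_{\rm eig}})\asymp\min\{\nu,(\nu/r)^{\beta/2}\},\qquad\min_{B\in\mathcal B_r}N_\varepsilon(B)\asymp\nu/r .$$
*The last order is attained by a preconditioner (2.1) that also minimizes $\kappa(BK)$ over $\mathcal L_r$.*

**Proof.** (i) The operators $BK$ and $A$ are self-adjoint in the energy inner product and agree on a subspace of codimension at most $2r$. Suppose an interval $[\lambda-\eta,\lambda+\eta]$ contains $2r+1$ eigenvalues of $A$. The span of their eigenvectors contains a nonzero $v$ with $BKv=Av$. Then $\|(BK-\lambda)v\|_K\le\eta\|v\|_K$, so the interval contains an eigenvalue of $BK$.

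We may assume $C_0(2r+1)/\nu\le t_0$, since otherwise the claim is trivial. By Theorem 4.1, every closed subinterval of $[0,t_0]$ of this length contains the $\beta$-th root of an eigenvalue of $BK$. The map $t\mapsto t^{\beta/2}$ is Lipschitz on $[0,1]$. Hence $t_0^{-\beta}\sigma(BK)$ is $(Cr/\nu)$-dense. Apply Lemma 5.1 and (5.1).

(ii) Part (i) gives the lower bounds in the first and third relations. The $j$-th eigenvalue of $W_{e_H}$ is at most $\min\{\|W_{e_H}\|_2,\omega_j\}$, and that of $W_{Z_{\rm eig}}$ is $\omega_{r+j}$. By Lemma 3.2, both are at most $C(\nu/j)^\beta$. Lemma 5.2 thus gives $N_\varepsilon\le C\nu$ in both cases. Theorem 3.1 and the Chebyshev bound give $N_\varepsilon(B_{Z_{\rm eig}})\le C(\nu/r)^{\beta/2}$.

The spectrum of $B_{Z_{\rm eig}}K$ contains every $\lambda_j<1$ with $j>r$. Moreover, $\lambda_{r+1}\le1/\omega_{r+1}\le C(r/\nu)^\beta$. Replacing a missing eigenvalue by $\lambda_{r+1}$ moves its square root by at most $\lambda_{r+1}^{1/2}$. By Theorem 4.1, the spectrum scaled by $t_0^{-\beta}$ is therefore $\delta$-dense with
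$$\delta=C\big(\nu^{-1}+(r/\nu)^{\beta/2}\big).$$
Lemma 5.1 gives the lower bound in the second relation.

It remains to construct the best $Z$. We use the converse of Cauchy interlacing due to Fan and Pall [8]. If a real symmetric matrix has eigenvalues $\omega_j$, then every nonincreasing sequence with $\omega_j\ge\tilde\omega_j\ge\omega_{j+r}$ is the spectrum of its compression to some real subspace of codimension $r$. Choose
$$\tilde\omega_j=\omega_{r\lceil j/r\rceil+1},$$
which is admissible because $j<r\lceil j/r\rceil+1\le j+r$. Let $K_{HH}^{1/2}Z$ span the orthogonal complement of the resulting subspace.

The distinct eigenvalues of $W_Z$ are among the numbers $\omega_{ir+1}\le C(\nu/(ir))^\beta$, $i\ge1$. So Lemma 5.2 applies with $M=\lceil C\nu/r\rceil$. The largest eigenvalue is $\omega_{r+1}$, so the condition number is minimal by Lemma 3.1. ∎

**Remark 5.1.** The eigenvector correction does not lower the order of the iteration count until $r\gg\nu^{1/3}$, although no correction of that rank has a smaller condition number. The optimal $Z$ merges eigenvalues in groups of $r$. Compare Farrell's bound [9] on how much a low-rank update can change the number of distinct eigenvalues. This $Z$ is built from eigenvectors of $W$ and serves here only to prove sharpness.

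### 5.3. Arbitrary outer iterations

One may hope to do better by leaving CG with a fixed preconditioner. Let $Y\subset V$ be a space of stored vectors, which may depend on $K$ but not on $f$. Consider any method that starts from $Y$ and from $D^{-1}f=Ax$, whose computation counts as the first step. The method may form linear combinations with arbitrary data-dependent coefficients and restrict vectors to either block. In each further step it may multiply any number of its vectors by $A$.

Put $J=\operatorname{diag}(I,-I)$. Since $AJ=J(2I-A)$, the output after $n$ steps lies in
$$\mathcal K_n(x,Y)=\sum_{i=0}^{n-1}\big(A^iY_x+JA^iY_x\big),\qquad Y_x=Y+\operatorname{span}\{Ax\}.$$
This model includes block Gauss–Seidel sweeps and block Krylov methods. It also includes any Krylov method whose preconditioners, possibly changing at each step, differ from $D^{-1}$ by maps into $Y$.

**Theorem 5.2.**

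*(i) Let $r\ge1$, $\dim Y\le r$ and $1\le n\le c(\nu/r)^{\beta/(\beta+2)}$. Then there is $x\ne0$ with*
$$\|x-y\|_K>10^{-4}\|x\|_K\qquad\text{for all }y\in\mathcal K_n(x,Y).$$

*(ii) Let $r_0\le r\le\nu$, and assume that no eigenvalue of $A$ below $1$ has multiplicity greater than $r$. Then there is a space $Y$ of dimension at most $r$ with the following property. If $0<\varepsilon<1$ and $n\ge C(\nu/r)^{\beta/(\beta+2)}\log(2/\varepsilon)$, every $x$ is within energy distance $\varepsilon\|x\|_K$ of $\mathcal K_n(x,Y)$.*

For the plate the exponent is $3/5$. The lower bound (i) is unconditional, whereas we prove its sharpness only under the multiplicity assumption in (ii).

**Proof.** Let $v_j$ be real eigenvectors of $A$ that are orthonormal in the energy inner product. Orthogonality below refers to this inner product.

(i) We construct $x$ together with a vector $z$ that is orthogonal to $\mathcal K_n(x,Y)$ but not to $x$. Put $M=1000n$ and $\hat\lambda_j=t_0^{-\beta}\lambda_j$, and define the windows
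$$I_i=\big\{j:(i-1)/M<\hat\lambda_j^{1/2}\le i/M\big\},\qquad1\le i\le M.$$
In the variable $\lambda^{1/\beta}$, the $i$-th window has length at least $cM^{-2/\beta}i^{2/\beta-1}\ge c/M$. This exceeds $C_0/\nu$ if the constant in the hypothesis is small. Theorem 4.1 then shows that all windows are nonempty and that
$$|I_i|\ge c\,\nu M^{-2/\beta}/i .\tag{5.2}$$

The space $Y_n=\sum_{i<n}(A^iY+JA^iY)$ has dimension at most $2nr$. Consider the polytope of vectors $z=\sum_i\sum_{j\in I_i}z_jv_j$ that are orthogonal to $Y_n$ and satisfy
$$z_j^2\le\frac1{i^2|I_i|}\qquad(j\in I_i).$$
Let $z$ be one of its vertices. Then $\|z\|_K^2<2$. Equality holds for all but at most $2nr$ indices $j$, which we call exceptional. Call a window *bad* if more than half of its indices are exceptional, and *good* otherwise. The bad windows contain at most $4nr$ indices in total. By (5.2) and the hypothesis on $n$,
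$$\sum_{i\text{ bad}}\frac1i\le C\,\frac{n^{1+2/\beta}\,r}{\nu}\le\frac1{2000}.\tag{5.3}$$

For each bad $i$, put $s=\lceil M/i\rceil$ and
$$q_i(\lambda)=\mathsf T_s\Big(1-2\lambda\,\frac{M^2}{i^2}\sin^2\frac\pi{4s}\Big),$$
where $\mathsf T_s$ is the Chebyshev polynomial. Then $q_i(0)=1$, $q_i(i^2/M^2)=0$ and $|q_i|\le1$ on $[0,1]$. By (5.3), the degrees of the $q_i$ sum to at most $n$. Define also a polynomial $q_0$ of degree $n$ by
$$q_0(\sin^2\phi)=\frac{\sin((2n+1)\phi)}{(2n+1)\sin\phi}.$$
It satisfies $q_0(0)=1$ and $|q_0(\hat\lambda_j)|\le1000/i$ for $j\in I_i$.

Let $p$ have degree at most $n$, with $p(0)=1$. In each good window choose a nonexceptional index $j(i)$ at which $|p(\lambda_j)|$ is smallest. The points $\hat\lambda_{j(i)}$ for good $i$, together with $i^2/M^2$ for bad $i$, form a $(1/M)$-dense set. Apply Lemma 5.1 to
$$p(t_0^\beta\lambda)\,q_0(\lambda)\prod_{i\text{ bad}}q_i(\lambda),$$
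which has degree at most $3n$. Its modulus exceeds $\frac12$ at some point of the set, and that point must come from a good window $i$. Hence $|p(\lambda_{j(i)})|\ge i/2000$, and
$$\|p(A)z\|_K^2\ge\frac{|I_i|}2\cdot\frac1{i^2|I_i|}\cdot\Big(\frac i{2000}\Big)^2>\frac1{3000^2}.$$

By homogeneity, $|p(0)|\le3000\|p(A)z\|_K$ for every $p$ of degree at most $n$. The Riesz representation theorem gives an $x$ in the span of $z,Az,\dots,A^nz$ with
$$\|x\|_K\le3000,\qquad a(x,p(A)z)=p(0)\quad\text{for all such }p.$$
Thus $a(x,z)=1$, and $z$ is orthogonal to $Ax,\dots,A^nx$.

Both $x$ and $z$ involve only eigenvalues below $1$, and $J$ maps the eigenspace of $\lambda$ onto that of $2-\lambda$. So $z$ is also orthogonal to every $JA^ix$, and hence to all of $\mathcal K_n(x,Y)$. For $y$ in this space,
$$\|x-y\|_K\ge\frac{a(x-y,z)}{\|z\|_K}\ge\frac1{\sqrt2}>10^{-4}\|x\|_K .$$

(ii) Put $s=\lceil(\nu/r)^{\beta/(\beta+2)}\rceil$. Divide the indices $j\le rs$ with $\lambda_j<1$ into residue classes modulo $r$. Let $Y$ be spanned by the sums of the $v_j$ over these classes. By assumption, the at most $s$ eigenvalues in a class are distinct. So $\mathcal K_n(x,Y)$ contains all these $v_j$ once $n\ge s$.

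By (3.1) and Lemma 3.2, the remaining eigenvalues lie in $[c(r/\nu)^{2\beta/(\beta+2)},2]$. Let $p$ be the Chebyshev polynomial of degree $n$ for this interval, normalized by $p(0)=1$. Then $x-p(A)x\in\mathcal K_n(x,Y)$. Removing from $p(A)x$ its components along the selected $v_j$ leaves an error of at most $\varepsilon\|x\|_K$. ∎

## 6. EXTENSION TO ELLIPTIC PDES OF ORDER $2k$

An extension of the preconditioner to order $2k$ is proposed in [3, §6], and the case $k=1$ is the subject of [2]. Keep the planar domain and the meshes of §2. Let $a_T$ be a symmetric form in the $k$-th derivatives with constant coefficients and $a_T(v)\asymp|v|_{k,T}^2$. Use the $C^{k-1}$ elements of degree $4k-3$ of Bramble and Zlámal [16], which for $k=1$ are the linear elements. Put
$$\beta=2k-1,\qquad r_0=k(k+1)/2,\qquad\nu=m^{-1/(2k-1)}h^{-1}.$$

**Theorem 6.1.** *In this setting, Theorems 3.1, 4.1 and 5.2 hold for every $k\ge1$, and Theorem 5.1 holds for every $k\ge2$. For $k=1$, fixed $\varepsilon\in(0,1)$ and $1\le r\le c\nu$,*
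$$N_\varepsilon(B_{AGKS})\asymp\sqrt\nu,\qquad N_\varepsilon(B_{Z_{\rm eig}})\asymp\min_{B\in\mathcal B_r}N_\varepsilon(B)\asymp\sqrt{\nu/r}.$$

**Proof.** The DOF are point values of derivatives, and those on a closed edge determine a member of $\mathbb P_{k-1}$. The space is conforming, and $\chi\circ v=\Pi(\chi v)$ is well defined by Leibniz' rule. Hence §2.3 applies, with $\mathbb P_{-1}=\{0\}$. The later proofs use only these estimates and translation invariance, and were written for general $k$.

They use $\beta\ge2$ in exactly two places. In Theorem 5.1, the map $t\mapsto t^{\beta/2}$ is Lipschitz. For $\beta=1$ it is Hölder continuous with exponent $\frac12$, so the scaled spectrum of $BK$ is $C\sqrt{r/\nu}$-dense for $B\in\mathcal B_r$. Lemma 5.1 gives the stated lower bounds, and Theorem 3.1 with the Chebyshev bound gives the upper bounds.

In Theorem 5.2, the windows have length at least $c/M$. For $\beta=1$ this becomes $c/M^2$, which still exceeds $C_0/\nu$ because $n\le c\nu^{1/3}$. ∎

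For diffusion, the square root of the condition number therefore gives the correct order of the iteration count of $B_{AGKS}$. For plates and all higher orders it overestimates that count.

## 7. COMPARISON WITH PUBLISHED EXPERIMENTS

We have run no new experiments. The following CG counts are reported in [3] for $B_{AGKS}$ with Morley elements and ten symmetric Gauss–Seidel smoothing steps. Each row halves the mesh size.

| DOF | $m=1$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|---|
| 81 | 9 | 7 | 5 | 4 | 4 |
| 289 | 15 | 10 | 8 | 6 | 4 |
| 1089 | 25 | 17 | 10 | 8 | 6 |
| 4225 | 46 | 27 | 16 | 10 | 6 |

These runs use inexact solvers, a particular right-hand side and a residual stopping rule, so they can only illustrate Theorem 5.1. One step along a diagonal multiplies $\nu$ by $2\cdot10^{-1/3}\approx0.93$. The counts along the diagonals are indeed nearly constant: $9,10,10,10$, then $15,17,16$, then $25,27$. In the first column the increments are $6,10,21$, which is close to the doubling expected from growth linear in $\nu$.

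Three refinements raise the threshold $h^{-3}$ only by a factor of $512$. This explains why the large contrasts tested in [3] appear mesh robust. By Theorems 3.1 and 5.1, every fixed contrast leaves that regime once $h$ falls well below $m^{-1/3}$.

## REFERENCES

1. E. Agullo, E. Darve, L. Giraud and Y. Harness, *Low-rank factorizations in data sparse hierarchical algorithms for preconditioning symmetric positive definite matrices*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1701–1725.
2. B. Aksoylu, I. G. Graham, H. Klie and R. Scheichl, *Towards a rigorously justified algebraic preconditioner for high-contrast diffusion problems*, Comput. Vis. Sci., 11 (2008), pp. 319–331.
3. B. Aksoylu and Z. Yeter, *Robust multigrid preconditioners for the high-contrast biharmonic plate equation*, arXiv:0910.0487, 2009.
4. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.
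5. B. Beckermann and A. B. J. Kuijlaars, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.
6. S. C. Brenner, *A two-level additive Schwarz preconditioner for nonconforming plate elements*, Numer. Math., 72 (1996), pp. 419–447.
7. S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000), pp. 1657–1669.
8. K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.
9. P. E. Farrell, *The number of distinct eigenvalues of a matrix after perturbation*, arXiv:1508.07633, 2015.
10. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.
11. R. Li, Y. Xi and Y. Saad, *Schur complement based domain decomposition preconditioners with low-rank corrections*, arXiv:1505.04340, 2015.
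12. G. G. Lorentz, *Approximation by incomplete polynomials (problems and results)*, in Padé and Rational Approximation, Academic Press, 1977, pp. 289–302.
13. E. A. Rakhmanov, *Bounds for polynomials with a unit discrete norm*, Ann. of Math., 165 (2007), pp. 55–88.
14. P. Soliman, F. Cumaru and A. Heinlein, *Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs*, arXiv:2511.12726, 2025.
15. J. Xia and Z. Xin, *Effective and robust preconditioning of general SPD matrices via structured incomplete factorization*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1298–1322.
16. J. H. Bramble and M. Zlámal, *Triangular elements in the finite element method*, Math. Comp., 24 (1970), pp. 809–820.
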